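\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\KL}{\mathrm{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks

\title{\LARGE \bf A Short Proof of the Cost Bounds for Markovian Mixtures\\
of Discrete-Time Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of the main result of Rapakoulias, Liu,
and Tsiotras on discrete-time Schr\"odinger Bridges (SBs) between finite
mixtures. For a Markov reference, their result says that a Markov chain
assembled from component bridges costs no more than the weighted average of the
component costs, and no more than following one randomly chosen component
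throughout. We obtain both bounds, and the exact gap in each, by computing the
mean of a single log-likelihood ratio. The only inequality needed is
$\log t\le t-1$, and infinite costs are allowed. We also rederive the cost of
the corresponding density steering policy. Finally, for nondegenerate Gaussian
components and a Gaussian random walk reference, we shorten the proof that the
generators converge in the continuous-time limit.
\end{abstract}

\section{Introduction}

Steering a stochastic system from one probability distribution to another is a
basic task in control and in generative modeling. The Schr\"odinger Bridge
performs it with the least Kullback--Leibler (KL) divergence from a reference
process~\cite{leonard}. Explicit solutions are available for Gaussian boundary
distributions~\cite{cgp,bunne}, which makes it natural to treat mixtures by
joining their components in pairs.

Existing methods combine the component bridges in two ways. One may select a
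pair of components once and follow its bridge to the
end~\cite{balci,ganguly,delmoral}, which gives a process $r$ with memory.
Alternatively, one may weight the bridges by their posterior probabilities given
the current state, which gives a Markov process $p$. The second construction
appears in continuous time in~\cite{flow}, and in discrete time in the work of
Rapakoulias, Liu, and Tsiotras~\cite{rlt}. For a Markov reference $q$, optimal
component bridges with costs $J^{\mathrm{SB}}_{ij}$, and a coupling $\lambda$ of
the mixture weights, these authors prove that $p$ is feasible and that
\begin{equation}\label{bounds}
\KL(p\|q)\le\sum_{ij}\lambda_{ij}J^{\mathrm{SB}}_{ij},
\qquad
\KL(p\|q)\le\KL(r\|q).
\end{equation}
The first bound is their Theorem~2, proved by the chain rule and the convexity
of the divergence. The second is their equation~(26), proved by a separate
calculation with differential entropies.

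In this work, we replace both arguments by one observation. The function
$\ell=\log(p/q)$ is a sum of terms, each involving at most two consecutive
states, and two consecutive states have the same law under $p$ as under $r$. The
cost of $p$, which is the mean of $\ell$ under $p$, is therefore also the mean
of $\ell$ under $r$, and so the weighted average of its means under the
components. Under $r$ or under a component, the mean of $\ell$ is at most the
cost of that process, by Gibbs' inequality. This proves~\eqref{bounds}.

Evaluating a log-likelihood ratio under a second law with the same relevant
marginals is a classical idea of Csisz\'ar~\cite{csiszar}, and it underlies the
Pythagorean theorem for Markovian projections~\cite{shi,gushchin}. Our
contribution is to apply it to the component bridges directly, which removes the
convexity step and gives the two bounds one proof.
Section~\ref{sec:compare} compares the arguments.

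\section{Preliminaries}

\subsection{Discrete-Time Bridges and Their Cost}

A process $s$ is a law of $(x_0,\dots,x_N)$, with $x_k\in\R^n$. We write $s_k$
for the law of $x_k$, $s_{k,k+1}$ for the law of $(x_k,x_{k+1})$, and
$s_{k+1|k}$ for the transition kernels when $s$ is Markov. The SB problem with
reference $q$ is
\begin{equation}\label{sb}
\min_s\ \KL(s\|q)\quad\text{s.t.}\quad s_0=\rho_0,\ \ s_N=\rho_N,
\end{equation}
where $\KL(s\|q)=\E_s[\log(\bar s/\bar q)]$. There are two conventions for the
initial state:
\begin{itemize}
\item[(F)] $\bar s$ is the full density of $(x_0,\dots,x_N)$;
\item[(C)] $\bar s$ is the conditional density of $(x_1,\dots,x_N)$ given $x_0$,
so that the reference is in effect started from $s_0$.
\end{itemize}
The statement of~\cite[Theorem~2]{rlt} can be read either way. Its proof omits
the initial term, as in~(C). We treat both conventions at once.

Densities may be read as Lebesgue densities, as in~\cite{rlt}, but singular laws
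are covered too. Given finitely many Markov chains, let $\kappa$ be the sum of
their initial laws and $\kappa_k$ the sum of their $k$-th kernels. Each kernel
has a finite, jointly measurable density with respect to $\kappa_k$, by the
Radon--Nikodym theorem for kernels~\cite[V.58]{dm}. The chains and their
mixtures then have densities with respect to
$\kappa(\d x_0)\prod_k\kappa_k(\d x_{k+1}|x_k)$, given by the usual formulas.

\subsection{Gibbs' Inequality}

Let $a$ be the density, or a conditional density, of a random variable, and let
$b$ be any other such density. Evaluate $f=\log(a/b)$ at that variable. Then
$a>0$ almost surely, and $\E[e^{-f}]\le1$ because $\int_{\{a>0\}}b\le1$. Since
$-f\le e^{-f}-1$, it follows that
\begin{equation}\label{gibbs}
\E[f^-]<\infty,\qquad \E[f]\ge0,
\end{equation}
where $f^-$ is the negative part. Moreover, $\E[f]=0$ only if the two laws
coincide. Expectations of functions with integrable negative parts are additive,
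with values in $(-\infty,\infty]$.

\subsection{Gaussian Bridges in Continuous Time}

The following standard description is needed only in Section~\ref{sec:limit}.

\begin{proposition}[\cite{cgp,bunne,janati}]\label{prop:gauss}
Let $\mu,\nu$ be nondegenerate Gaussian laws, let $\epsilon,T>0$, and let
$W^\mu$ be the law on $[0,T]$ of Brownian motion with variance $\epsilon$ per
unit time, started from $\mu$. The SB from $\mu$ to $\nu$ has density
$\exp(a(x_0)+b(x_T))$ with respect to $W^\mu$, where $a,b$ are polynomials of
degree at most two. It solves $\d x_t=u_t(x_t)\,\d t+\sqrt\epsilon\,\d w_t$,
where $u_t$ is affine with coefficients continuous on $[0,T]$.
\end{proposition}

\section{Markovian Bridges Between Mixtures}

Let $\rho_0=\sum_i\alpha^i\mu^i$ and $\rho_N=\sum_j\beta^j\nu^j$ be finite
mixtures of arbitrary laws. Fix $\lambda_{ij}\ge0$ with
$\sum_j\lambda_{ij}=\alpha^i$ and $\sum_i\lambda_{ij}=\beta^j$. We abbreviate
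$z=(i,j)$ and discard the labels with $\lambda_z=0$. For each $z$, let $p^z$ be
a Markov chain with $p^z_0=\mu^i$ and $p^z_N=\nu^j$, and put
\[
r=\sum_z\lambda_zp^z .
\]
The constraints on $\lambda$ give $r_0=\rho_0$ and $r_N=\rho_N$.

Define the posterior probability $\gamma^z_k(x)$ of the label $z$ by
\begin{equation}\label{bayes}
\gamma^z_k(x)\,r_k(\d x)=\lambda_z\,p^z_k(\d x),
\end{equation}
choosing nonnegative versions that sum to one at every $x$. In terms of
densities, $\gamma^z_k=\lambda_zp^z_k/r_k$. The process $p$ of~\cite{rlt} is the
Markov chain with $p_0=\rho_0$ and
\begin{equation}\label{kernel}
p_{k+1|k}(\d y|x)=\sum_z\gamma^z_k(x)\,p^z_{k+1|k}(\d y|x).
\end{equation}
We begin with feasibility. The induction is that of~\cite[Theorem~1]{rlt}, and
goes back to Derman and Strauch~\cite{derman}.

\begin{theorem}\label{thm:pairs}
For $0\le k<N$, we have $p_{k,k+1}=r_{k,k+1}$. In particular,
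$p_k=\sum_z\lambda_zp^z_k$ for all $k$, and $p_N=\rho_N$.
\end{theorem}

\begin{proof}
We have $p_0=r_0$. If $p_k=r_k$, multiplying \eqref{kernel} by $r_k(\d x)$ and
using \eqref{bayes} gives $p_{k,k+1}=\sum_z\lambda_zp^z_{k,k+1}=r_{k,k+1}$, and
hence $p_{k+1}=r_{k+1}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $q$ be any Markov chain. Under either convention, the following identities
hold in $[0,\infty]$:
\begin{align}
\sum_z\lambda_z\KL(p^z\|q)&=\KL(p\|q)+\sum_z\lambda_z\KL(p^z\|p),\label{id1}\\
\KL(r\|q)&=\KL(p\|q)+\KL(r\|p).\label{id2}
\end{align}
Thus $\KL(p\|q)$ is at most each left-hand side. In particular,
\eqref{bounds} holds when every $p^z$ is an optimal component bridge.
\end{theorem}

\begin{proof}
Let $\ell=\log(\bar p/\bar q)$. Since $p$ and $q$ are Markov, $\ell$ is the sum
of the terms $\log(p_{k+1|k}/q_{k+1|k})$, together with $\log(p_0/q_0)$
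under~(F). By Theorem~\ref{thm:pairs}, each term has the same law under $p$ as
under $r$. Therefore
\begin{equation}\label{step1}
\KL(p\|q)=\E_p[\ell]=\E_r[\ell]=\sum_z\lambda_z\E_{p^z}[\ell].
\end{equation}
For $s=p^z$ or $s=r$, integrating
$\log(\bar s/\bar q)=\ell+\log(\bar s/\bar p)$ against $s$ gives
\begin{equation}\label{step2}
\KL(s\|q)=\E_s[\ell]+\KL(s\|p).
\end{equation}
By \eqref{step1}, averaging \eqref{step2} over $s=p^z$ gives \eqref{id1}, and
taking $s=r$ gives \eqref{id2}. The bounds follow from $\KL(s\|p)\ge0$.

It remains to check that these sums are well defined. By \eqref{gibbs}, under
$p$ each term of $\ell$ has an almost surely positive numerator and an
integrable negative part. Both properties pass to $r$ by
Theorem~\ref{thm:pairs}, and then to $p^z\le r/\lambda_z$. Also by
\eqref{gibbs}, $\log(\bar s/\bar p)$ has an integrable negative part under $s$.
Hence $\infty-\infty$ never occurs.
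\end{proof}

Minimizing the first bound in \eqref{bounds} over the weights is the linear
program of~\cite{rlt},
\begin{equation}\label{lp}
\min_{\lambda\ge0}\sum_{ij}\lambda_{ij}J^{\mathrm{SB}}_{ij}
\ \ \text{s.t.}\ \sum_j\lambda_{ij}=\alpha^i,\ \sum_i\lambda_{ij}=\beta^j .
\end{equation}
When its objective is finite, \eqref{id1} shows that it exceeds the true cost of
$p$ by exactly $\sum_z\lambda_z\KL(p^z\|p)$.

\section{Density Steering Between Mixtures}

Consider the system
\[
x_{k+1}=A_kx_k+B_ku_k+D_kw_k
\]
with cost $J=\sum_k\E\|u_k\|^2$, where the $w_k$ are independent of each other,
of $x_0$, and of the controller's random numbers. Suppose that measurable
feedback laws $u^z_k$ steer $\mu^i$ to $\nu^j$ at cost $J^{\mathrm{DS}}_z$, and
let $p^z$ be the closed-loop chain. The next statement combines Corollary~1 and
Theorem~3 of~\cite{rlt}, and its proof condenses theirs.

\begin{theorem}\label{thm:ds}
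Let $x_0\sim\rho_0$. At each step, draw a fresh label $z_k$ with probabilities
$\gamma^z_k(x_k)$ and apply $u_k=u^{z_k}_k(x_k)$. Then $x_k\sim r_k$ for all
$k$, and $J=\sum_z\lambda_zJ^{\mathrm{DS}}_z$.
\end{theorem}

\begin{proof}
The closed-loop kernel is \eqref{kernel}, so $x_k\sim r_k$ by
Theorem~\ref{thm:pairs}. By \eqref{bayes}, the pair $(z_k,x_k)$ has law
$\lambda_zp^z_k(\d x)$. Hence
$\E\|u_k\|^2=\sum_z\lambda_z\E_{p^z}\|u^z_k(x_k)\|^2$, and we sum over $k$.
\end{proof}

\section{Connections with Earlier Work}

\subsection{One Randomization vs Repeated Randomization}

The process $r$ results from drawing the label once, as in~\cite{balci}.
Identity \eqref{id2} says that redrawing it at each step lowers a finite SB cost
by $\KL(r\|p)$, whatever the Markov reference. Since $q$ is arbitrary in
\eqref{id2}, it also shows that $p$ minimizes $\KL(r\|m)$ over Markov chains
$m$. This is the projection property stated in~\cite[Eq.~(27)]{rlt} with a
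reference to~\cite{gushchin}.

\subsection{Comparison of the Proofs}\label{sec:compare}

The literature offers two routes to the first bound in~\eqref{bounds}. The route
of~\cite{rlt} expands $\KL(p\|q)$ into conditional divergences, applies
convexity to \eqref{kernel} at every state and time, and reassembles the
component costs by a second use of the chain rule. It is short, but it does not
give the second bound. For that, \cite{rlt} splits the divergence into a
differential entropy and a cross-entropy, which requires these quantities to be
well defined, and uses the entropy chain rule and the fact that conditioning
reduces entropy.

The other route has two stages,
$\KL(p\|q)\le\KL(r\|q)\le\sum_z\lambda_zJ^{\mathrm{SB}}_z$.
Huang~\cite[Proposition~1]{huang} follows it in continuous time, using the chain
rule and the conditional Jensen inequality. Its first stage also follows from
the Pythagorean theorem for Markovian projections~\cite[Section~3.2]{shi}. The
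second stage needs a further argument, such as convexity of the divergence (joint
convexity under~(C)) or an analysis of the information lost with the label, as
in~\cite{ganguly}.

Our proof needs no second stage. The calculation behind the Pythagorean theorem
already gives the component bound, because \eqref{step1} only requires the
components to have the two-step marginals of $p$ \emph{on average}. No one-step
divergence or entropy is formed, and no convexity property of the divergence is
invoked.

The identities themselves belong to a known family. Identity \eqref{id2} is the
discrete-time Pythagorean theorem, for which we claim no novelty;
see~\cite{ccc} for finite stationary chains. For $N=1$, \eqref{id1} is
Tops\o e's compensation identity~\cite{topsoe}. On finite state spaces,
\eqref{id1} can also be viewed as the Bregman centroid identity~\cite{banerjee}
for the negative conditional entropy, whose Bregman divergence is computed
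in~\cite{neu}. None of these results was used above.

\subsection{The Limit of Small Time Steps}\label{sec:limit}

Let all components $\mu^i,\nu^j$ be nondegenerate Gaussians. Fix $T,\epsilon>0$,
put $h=T/N$, and let $q$ be the random walk
$x_{k+1}=x_k+\sqrt{\epsilon h}\,w_k$ with $w_k\sim\N(0,I)$. We use
convention~(C). Let $P^z$ be the bridge of Proposition~\ref{prop:gauss} from
$\mu^i$ to $\nu^j$, with drift $u^z_t$ and marginal densities $P^z_t$. Set
\[
\eta^z_t=\frac{\lambda_zP^z_t}{\sum_{z'}\lambda_{z'}P^{z'}_t},
\qquad
\mathcal L^z_t=u^z_t\cdot\nabla+\frac\epsilon2\Delta .
\]
The diffusion of~\cite{flow} has drift $\sum_z\eta^z_tu^z_t$, so its generator
is $\mathcal L_t=\sum_z\eta^z_t\mathcal L^z_t$.

In~\cite[Section~V-B]{rlt}, convergence to this generator is derived from a
Taylor expansion and the moments of the mixture kernel. The moment calculation
can be avoided by using the known fact that sampling an SB gives a discrete-time
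SB~\cite{leonard,gushchin}. We include its proof, which repeats the idea of
\eqref{step2}; compare~\cite[Theorem~1]{huang}.

\begin{theorem}\label{thm:limit}
In this Gaussian setting, the optimal component bridge $p^z$ is $P^z$ sampled at
the times $kh$, and the two have the same cost. Thus \eqref{lp} does not depend
on $N$. For fixed $\lambda$, we have $p_k=\sum_z\lambda_zP^z_{kh}$. Moreover, if
$\phi\in C^2(\R^n)$ has polynomially bounded derivatives up to order two, then
for every $x$,
\begin{equation}\label{gen}
\frac{\E_p[\phi(x_{k+1})\,|\,x_k=x]-\phi(x)}{h}\longrightarrow
\mathcal L_t\phi(x)
\end{equation}
as $N\to\infty$ and $kh\to t$, with $0\le k<N$.
\end{theorem}

\begin{proof}
Let $\hat p^z$ be the sampled process. The density in
Proposition~\ref{prop:gauss} involves only the endpoints, so $\hat p^z$ has
density $\exp(a(x_0)+b(x_N))$ with respect to the random walk started from
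$\mu^i$. Every process $s$ from $\mu^i$ to $\nu^j$ therefore satisfies
\[
\KL(s\|q)=\E_{\mu^i}[a]+\E_{\nu^j}[b]+\KL(s\|\hat p^z).
\]
Hence $\hat p^z$ is the unique optimum, and its cost
$\E_{\mu^i}[a]+\E_{\nu^j}[b]$ is also that of $P^z$. The formula for $p_k$
follows from Theorem~\ref{thm:pairs}, and $\gamma^z_k=\eta^z_{kh}$.

By \eqref{kernel} and It\^o's formula for each $P^z$, the quotient in
\eqref{gen} equals
\[
\sum_z\frac{\eta^z_{kh}(x)}{h}\int_{kh}^{(k+1)h}
\E_{P^z}\big[\mathcal L^z_\tau\phi(x_\tau)\,\big|\,x_{kh}=x\big]\,\d\tau .
\]
The conditional law of $x_\tau$ is Gaussian with mean $x+O(h)$ and covariance
$O(h)$, uniformly in $k$ and $\tau$. The function $\mathcal L^z_\tau\phi(y)$ is
continuous in $(\tau,y)$ and polynomially bounded in $y$, uniformly in $\tau$.
By dominated convergence, each time average tends to $\mathcal L^z_t\phi(x)$.
Since $\eta^z_t(x)$ is continuous in $t$, \eqref{gen} follows.
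\end{proof}

\section{Examples}

\paragraph{Example 1}
Both gaps in Theorem~\ref{thm:main} can be positive. Take $N=2$ and
convention~(C), and let $q$ consist of independent fair bits. For
$i,j\in\{0,1\}$, let $\mu^i=\delta_i$ and $\nu^j=\delta_j$. Choose
$\lambda_{00}=\lambda_{11}=\theta/2$ and
$\lambda_{01}=\lambda_{10}=(1-\theta)/2$, with $1/2<\theta<1$. The optimal
bridge $p^{ij}$ goes from $i$ to $j$ through a fair bit, at cost $\log2$.
Consecutive states are independent fair bits under $r$, so $p=q$. With $H$ the
binary entropy, the costs of $p$ and $r$ and the average component cost are,
respectively,
\[
0<\log2-H(\theta)<\log2 .
\]

\paragraph{Example 2}
The Markov property of the reference cannot be dropped. In Example~1, use $r$
itself as the reference. The optimal component bridges do not change, and their
average cost is $H(\theta)$. However,
$\KL(p\|r)=-\frac12\log(4\theta(1-\theta))$, while $\KL(r\|r)=0$. Both bounds in
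\eqref{bounds} fail for $\theta$ close to one.

\section{Conclusions}

For finite mixtures and a Markov reference, the two SB cost bounds of~\cite{rlt}
follow from one calculation: $\log(p/q)$ has the same mean under the Markov
chain as under the mixture of its components. The calculation gives the exact
gaps, covers both conventions for the initial state, and needs no finiteness
assumption. For nondegenerate Gaussian components and a Gaussian random walk
reference, the component bridges are exact samples of the continuous-time ones,
so the generator limit follows component by component.

\begin{thebibliography}{99}

\bibitem{leonard}
C.~L\'eonard, ``A survey of the Schr\"odinger problem and some of its
connections with optimal transport,'' \emph{Discrete Contin. Dyn. Syst.},
vol.~34, no.~4, pp.~1533--1574, 2014.

\bibitem{cgp}
Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a linear stochastic
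system to a final probability distribution, Part~I,'' \emph{IEEE Trans. Autom.
Control}, vol.~61, no.~5, pp.~1158--1169, 2016.

\bibitem{bunne}
C.~Bunne, Y.-P. Hsieh, M.~Cuturi, and A.~Krause, ``The Schr\"odinger bridge
between Gaussian measures has a closed form,'' in \emph{AISTATS}, 2023.

\bibitem{balci}
I.~M. Balci and E.~Bakolas, ``Density steering of Gaussian mixture models for
discrete-time linear systems,'' in \emph{American Control Conference},
pp.~3935--3940, 2024.

\bibitem{ganguly}
S.~Ganguly, G.~Rapakoulias, and P.~Tsiotras, ``Lifted Schr\"odinger bridges for
Gaussian mixture endpoints: Projection gaps and path-space obstructions,''
arXiv:2605.24795, 2026.

\bibitem{delmoral}
P.~Del~Moral, A.~Jasra, and K.~Zhao, ``On bridging mixture distributions,''
arXiv:2608.13383, 2026.

\bibitem{flow}
G.~Rapakoulias, A.~R. Pedram, F.~Liu, L.~Zhu, and P.~Tsiotras, ``Go with the
flow: Fast diffusion for Gaussian mixture models,'' in \emph{NeurIPS}, 2025.

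\bibitem{rlt}
G.~Rapakoulias, F.~Liu, and P.~Tsiotras, ``Schr\"odinger bridges and density
steering problems for Gaussian mixtures models in discrete-time,''
arXiv:2604.01144, 2026.

\bibitem{csiszar}
I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and
minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~146--158, 1975.

\bibitem{shi}
Y.~Shi, V.~De~Bortoli, A.~Campbell, and A.~Doucet, ``Diffusion Schr\"odinger
bridge matching,'' in \emph{NeurIPS}, 2023.

\bibitem{gushchin}
N.~Gushchin, D.~Selikhanovych, S.~Kholkin, E.~Burnaev, and A.~Korotin,
``Adversarial Schr\"odinger bridge matching,'' in \emph{NeurIPS}, 2024.

\bibitem{dm}
C.~Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}.
North-Holland, 1982.

\bibitem{janati}
H.~Janati, B.~Muzellec, G.~Peyr\'e, and M.~Cuturi, ``Entropic optimal transport
between unbalanced Gaussian measures has a closed form,'' in \emph{NeurIPS},
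2020.

\bibitem{derman}
C.~Derman and R.~E. Strauch, ``A note on memoryless rules for controlling
sequential control processes,'' \emph{Ann. Math. Statist.}, vol.~37, no.~1,
pp.~276--278, 1966.

\bibitem{huang}
H.~Huang, ``When are lifted Schr\"odinger bridges between Gaussian mixtures
optimal? Sharp asymptotics and two-sided bounds,'' arXiv:2612.19588, 2026.

\bibitem{ccc}
I.~Csisz\'ar, T.~M. Cover, and B.-S. Choi, ``Conditional limit theorems under
Markov conditioning,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6,
pp.~788--801, 1987.

\bibitem{topsoe}
F.~Tops\o e, ``An information theoretical identity and a problem involving
capacity,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp.~291--292, 1967.

\bibitem{banerjee}
A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh, ``Clustering with Bregman
divergences,'' \emph{J. Mach. Learn. Res.}, vol.~6, pp.~1705--1749, 2005.

\bibitem{neu}
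G.~Neu, A.~Jonsson, and V.~G\'omez, ``A unified view of entropy-regularized
Markov decision processes,'' arXiv:1705.07798, 2017.

\end{thebibliography}
\end{document}
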